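# Hiding $b$ State Bits Can Force $Q$-functions of Circuit Size Nearly $2^b$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the gap between the circuit complexity of a model and that of its optimal $Q$-function can be when part of the state is hidden. We construct partially observable MDPs with $b$ hidden bits, horizon $2^b$ and a constant-depth model of size $\mathrm{poly}(b)$, whose optimal $Q$-function at the first step requires circuits of size $2^b/\mathrm{poly}(b)$ at any depth. The bound is unconditional and holds on average: smaller circuits predict the value essentially no better than a constant. If the hidden bits are revealed, the $Q$-function has depth two and polynomial size on all reachable states. We also show that this rate is the limit of what can be proved without a breakthrough. For small models with horizon $H$, a lower bound of $\min\{H,2^b\}^{1+\delta}$ would give a circuit lower bound of $\ell^{1+\Omega(1)}$ on inputs of length $\ell$ for deterministic exponential time.

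## 1 Introduction

One explanation for the success of model-based reinforcement learning (RL) is that the rules of an environment can be much simpler than its optimal $Q$-function. Zhu, Huang and Russell (2024) made this precise using Boolean circuits. In their Majority MDPs, a few control bits direct single-bit changes to a longer string of representation bits. The transition and reward functions lie in $\mathbf{AC}^0$, and the optimal $Q$-function does not.

This separation depends on the restriction to constant depth, since the hard function is a Hamming distance. Zhu et al. ask whether there is a separation for $\mathbf{AC}^k$ with $k\ge1$. Feng and Zhong (2024) give one under complexity assumptions. In their Appendix E, Zhu et al. also suggest letting the agent observe only a substring of the state, and they speculate that this makes value functions more complex.

We connect these two directions and quantify the effect of hiding bits. An environment with a small state cannot store a long computation. It can, however, ask the agent to remember the computation, and use its hidden bits to check the agent's memory. With a careful design, $b$ hidden bits and $2^b$ steps suffice to check that the agent has produced one particular truth table of circuit complexity nearly $2^b$. The optimal value then equals that truth table, up to scaling.

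Our contributions are as follows.

- We construct a partially observable MDP (POMDP) with an $\mathbf{AC}^0$ model whose optimal value function, $Q$-function and first action all require circuits of size $2^b/\mathrm{poly}(b)$. This holds at any depth, on average, and with constant error (Theorem 3.6).
- For small additive error, we prove the same bound when the hidden bits are drawn once and never change (Theorem 3.4).
- We show that improving the exponent, in either the horizon or the number of hidden states, requires new circuit lower bounds for exponential time (Theorem 3.9). Consequently, the $\mathbf{AC}^k$ question has an unconditional positive answer when both quantities are superpolynomial. When either is polynomial, a positive answer would settle an open problem (Corollary 3.10).

The question for fully observed MDPs falls in the second regime, and we do not resolve it.

### 1.1 Related work

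**Representation complexity in RL.** Dong et al. (2020) separate models from $Q$-functions by counting linear pieces. For Boolean circuits, the bounds of Zhu et al. (2024) are unconditional but concern constant depth. Those of Liberatore (2004) and Feng and Zhong (2024) concern stronger classes but are conditional. We borrow from Feng and Zhong an initial action that gives up in exchange for reward $1/2$. Ghugare et al. (2026) separate policy classes using the time hierarchy theorem, which concerns uniform computation and gives no circuit lower bounds.

**Complexity of POMDPs.** Using a hidden random choice to test an agent's consistency goes back to Papadimitriou and Tsitsiklis (1987), and our warm up follows this idea. Mundhenk et al. (2000) prove exponential-space completeness for succinct POMDPs, and Lusena et al. (2001) prove hardness of approximation. Condon (1991) shows that private coins let a logarithmic-space verifier simulate a polynomial-time one.

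These are the closest precursors of our result. Combined with the diagonalization of Kannan (1982), they can be made to yield a superpolynomial lower bound, and we do not claim that qualitative consequence as new. The standard reductions lose polynomial factors, however. The protocol of Shamir (1992) is at least quadratic in the space being verified, and the usual fingerprint stores both a secret point and a value of the same length. Our contribution is to reach exponent one in both the horizon and the number of hidden states, and to show that exponent one is the barrier.

**Interactive proofs and memory checking.** Our verifier uses the sum-check protocol (Lund et al., 1992) layer by layer, as in Goldwasser et al. (2015). Near-linear verification of computations with few alternations is due to Cook and Rothblum (2023), and we give a short proof of the case we need. Timestamped records come from the offline memory checker of Blum et al. (1994). Our checksum is a small-bias hash in the sense of Naor and Naor (1993). Evaluating it in very little space uses the low complexity of finite-field exponentiation (cf. Healy and Viola, 2006).

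### 1.2 Notations

Logarithms are in base two. Throughout, $m$ is a sufficiently large integer and $N=2^m$. The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. We identify a Boolean function on $\{0,1\}^m$ with its truth table in $\{0,1\}^N$, and a binary string with the integer it represents. Expectations over $x$ are uniform on $\{0,1\}^m$.

## 2 Preliminaries

### 2.1 Partially observable Markov decision process

A state is a pair $s=(o,\xi)$ of binary strings, where $o$ is *visible* and $\xi\in\{0,1\}^b$ is *hidden*. The action set is $\{0,1\}$ and the horizon is $H$. The *model* consists of a transition circuit $\mathbb T(s,a,\omega)$, where $\omega$ is a string of fresh fair coins, and a reward circuit $r(s,a)\in[0,1]$. The same circuits are used at every step.

A policy may be randomized, and it chooses $a_h$ from the history $o_1,a_1,\dots,o_h$. We write $Q^*(o,a)$ for the largest expected total reward from the initial state $(o,\mathbf 0_b)$ when the first action is $a$. We set $V^*(o)=\max_aQ^*(o,a)$. The case $b=0$ is an MDP.

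### 2.2 Function approximation

Circuits output real numbers in binary fixed-point notation. In our examples the initial observation is a string $x\in\{0,1\}^m$ padded with zeros, and we write $Q^*(x,a)$ and $V^*(x)$. The total reward in these examples lies in $[0,1]$, so we consider approximators with values in $[0,1]$.

All our lower bounds concern the first step. At later steps a $Q$-function takes a long history as input, and it could need large circuits merely to read that history.

### 2.3 Circuit complexity

Circuits are non-uniform and use constants, NOT gates, and AND and OR gates of unbounded fan-in. *Size* is the number of vertices plus the number of wires. If only vertices are counted, our lower bounds hold after taking a square root.

The class $\mathbf{AC}^k$ allows polynomial size and depth $O(\log^kn)$, and $\mathbf{P}/\mathrm{poly}$ allows polynomial size and any depth. The class $\mathbf E$ consists of the languages decidable in time $2^{O(\ell)}$ on inputs of length $\ell$.

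Our hard function is an average-case version of Kannan's. Let $L=\lfloor N/m^2\rfloor$. Read each $z\in\{0,1\}^L$ as a padded list of the gates and wires of a circuit $C_z:\{0,1\}^m\to\{0,1\}$, with malformed lists denoting the constant zero. Every circuit of size at most $2N/m^4$ has such a description, since it needs only $O(N/m^3)$ bits.

**Definition 2.1 (Hard function).** Let $\mathsf{Fit}(y,z)\in\{0,1\}$ indicate that $C_z$ agrees with $y\in\{0,1\}^N$ on more than a $1/2+1/m$ fraction of inputs. Let $f$ be the lexicographically first $y$ such that $\mathsf{Fit}(y,z)=0$ for all $z$.

Such a $y$ exists. By Hoeffding's inequality, a uniformly random $y$ is fitted by some $z$ with probability at most $2^Le^{-2N/m^2}<1$.

## 3 Theoretical Results

Both of our examples are built on a process with the same layout as a Majority MDP.

**Definition 3.1 (Control program).** A *control program* has $O(\log m)$ control bits and $O(m)$ representation bits. At each step, the control bits select one representation bit. The control bits and the selected bit are then replaced by a fixed function of their current values, the action and one fair coin. The reward is a function of the control bits and the action, with values in $\{0,1/2,1\}$. *Halting* means entering an absorbing state with zero reward.

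Each bit of the next state and of the reward has a decision tree of depth $O(\log m)$, and hence a DNF of size $\mathrm{poly}(m)$. A control program can simulate a Turing machine with $O(m)$ tape cells by keeping the head position in its control bits. It can also consult any fixed table of size $\mathrm{poly}(m)$.

The next proposition describes a control program that verifies $f(x)=1$ while relying on the agent for storage. From time to time the program announces a *write* or a *claim* by displaying a pair $(t,R)$ in a fixed part of its state. We call $t$ the *stamp* and $R$ the *record*. A write asks the agent to remember a pair, and a claim is a pair that the agent says was written earlier. A run is *balanced* if its writes and claims are equal as multisets.

**Proposition 3.2 (Auditor).** *There are powers of two $T=N\cdot\mathrm{poly}(m)$ and $d=O(m)$, and a fully visible control program, called the auditor, with the following properties. On input $x$ it always accepts or rejects within $N\cdot\mathrm{poly}(m)$ steps. Its stamps lie in $\{0,\dots,2T-1\}$, and its records are strings $(R_0,\dots,R_{d-1})$ with $R_0=1$. Moreover:*

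1. *In every run, the writes have stamps $0,1,\dots,W-1$ for some $W\le 2T$ that is kept in the state, and there are exactly $W$ claims. In an accepting run, every claim has the stamp of an earlier write.*
2. *If $f(x)=1$, some policy makes the run accepting and balanced with probability one.*
3. *If $f(x)=0$, every policy makes the run accepting and balanced with probability at most $1/N$.*

The proof is in Appendix B.2. The hidden bits therefore have just one task, which is to test whether a run is balanced.

### 3.1 Warm up example

The simplest test watches one bit of one record.

**Definition 3.3 (Spot-check POMDP).** If the first action is $0$, the process pays $1/2$ and halts. Otherwise it draws a uniformly random hidden triple
$$(t^*,i^*,g^*)\in\{0,\dots,4T-1\}\times\{0,\dots,d-1\}\times\{0,1\}$$
and runs the auditor. One testing step is inserted after each write or claim $(t,R)$, and one at the end:

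- After a write with $t=t^*$ and $R_{i^*}\ne g^*$, the process pays $1$ and halts.
- After a claim with $t=t^*$, it pays $\mathbb 1(R_{i^*}=g^*)$ and halts.
- At the end, it pays $1$ if the auditor accepted and $t^*\ge W$, and pays $0$ otherwise. It then halts.

The hidden triple never changes after it is drawn. Thus $Q^*$ is the Bayes-optimal $Q$-function for a uniform prior over $2^b$ fully observed MDPs.

**Theorem 3.4 (Separation with static hidden bits).** *The Spot-check POMDP has $b=m+O(\log m)$ hidden bits, horizon $2^m\mathrm{poly}(m)$, and a constant-depth model of size $\mathrm{poly}(m)$. Every circuit that approximates $Q^*(x,1)$ within $2^{-b-2}$ for all $x$ has size greater than $2^m/m^4$.*

*Proof.* We have $b=\log(8Td)$. Each test consists of comparisons and an indexing operation on $O(m)$ bits, so it has constant depth and polynomial size.

Fix a policy, its internal randomness and the auditor's coins. Call the run obtained when $t^*\ge2T$ the *full run*. It is never interrupted, and for every other triple the run coincides with it until the process halts.

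We claim that all $2^b$ triples earn reward $1$ if and only if the full run is accepting and balanced. Suppose first that it is. A triple with $t^*<W$ is paid either at the write with stamp $t^*$ or at the matching claim. Every other triple is paid at the end.

Conversely, suppose that all triples are paid. Those with $t^*\ge2T$ show that the full run accepts, so no stamp is claimed before it is written. Consider a write $(t,R)$ and an index $i$. The triple $(t,i,R_i)$ is paid only if stamp $t$ is claimed and the first such claim has bit $i$ equal to $R_i$. This holds for every $i$, so $(t,R)$ is claimed. There are $W$ distinct writes and $W$ claims, so the run is balanced.

By Proposition 3.2, $Q^*(x,1)=1$ when $f(x)=1$, and $Q^*(x,1)\le1-(1-1/N)2^{-b}$ when $f(x)=0$. Comparing an approximation with $1-2^{-b-1}$ therefore computes $f$, at an additional size of $O(b)$. The theorem follows because $f$ has no circuit of size $2N/m^4$. ∎

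### 3.2 A separation with constant error

In the Spot-check POMDP, a false claim may be caught with probability only $2^{-b}$. We now catch it with probability close to one, using only $O(\log m)$ more hidden bits.

Let $\kappa=\lceil\log(8mTd)\rceil$, and let $q$ be the least power of two with $q\ge\max\{\kappa^2,4m\kappa\}$. Then $\kappa=m+O(\log m)$ and $q=\mathrm{poly}(m)$. Write each $v\in\mathbb F_{2^\kappa}$ in a polynomial basis as $\sum_{j<\kappa}v_jX^j$ with $v_j\in\mathbb F_2$. For $\beta\in\mathbb F_q$, define the additive map
$$\phi_\beta:\mathbb F_{2^\kappa}\to\mathbb F_q,\qquad \phi_\beta(v)=\sum_{j<\kappa}v_j\beta^{j+1}.$$

**Definition 3.5 (Checksum POMDP).** If the first action is $0$, the process pays $1/2$ and halts. Otherwise it proceeds as follows.

- It draws hidden, independent, uniform elements $\alpha\in\mathbb F_{2^\kappa}$ and $\beta\in\mathbb F_q$. A hidden checksum $\sigma\in\mathbb F_q$ starts at zero.
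- It runs the auditor. For each write or claim $(t,R)$ and each $i$ with $R_i=1$, it adds $\phi_\beta(\alpha^{td+i})$ to $\sigma$, using the routine of Lemma B.4.
- If the auditor rejects, it replaces $\sigma$ by a fresh uniform element.
- The agent spells out a guess $g\in\mathbb F_q$ with its actions. The process pays $\mathbb 1(g=\sigma)$ and halts.

The horizon is the length of the longest possible run.

**Theorem 3.6 (Separation with constant error).** *The Checksum POMDP is a control program with $b=m+O(\log m)$ hidden bits and horizon $H=2^m\mathrm{poly}(m)$. It has the following properties.*

1. *Its transition and reward functions are computed by DNFs of size $\mathrm{poly}(m)$.*
2. *Let $F$ be $V^*(\cdot)$ or $Q^*(\cdot,1)$. Then $\mathrm{Var}(F)\ge1/17$, and every circuit $\widehat F$ of size at most $2^m/m^4$, of any depth, satisfies*
$$\mathbb E_x\big[(\widehat F(x)-F(x))^2\big]\ \ge\ \mathrm{Var}(F)-\frac6m .$$
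3. *A policy whose first action is computed by a circuit of size at most $2^m/m^4$ is suboptimal by at least $1/4-1/m$ on average over $x$, however it acts afterwards.*
4. *If all bits are made visible, the optimal $Q$-function at every step agrees, on all states reachable at that step, with a function computed by DNFs of size $\mathrm{poly}(m)$.*

The proof is in Appendix B.3. To obtain the form stated in the abstract, take $m=b-\Theta(\log b)$ and pad with unused bits and idle steps.

**Remark 3.7 (Strength of the bound).** The best constant predictor has error $\mathrm{Var}(F)$, so the circuits in item 2 explain only an $O(1/m)$ fraction of the variance. The proof shows that $V^*=(1+f)/2$, which a lookup table of size $O(m2^m)$ computes exactly. The complexity of this value function is therefore determined up to a factor $\mathrm{poly}(m)$.

**Remark 3.8 (Initial state and discounting).** One can use a single initial state and let the environment draw $x$ first. The uniform distribution on $x$ is then the distribution seen by every policy. One can also use the discount factor $1-1/(mH)$, which changes every value by at most $1/m$.

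### 3.3 How far the separation can be improved

The bounds above are within a factor $\mathrm{poly}(m)$ of both the horizon and the number of hidden states. We now show that neither quantity can be substantially exceeded without progress in complexity theory.

**Theorem 3.9 (Barrier).** *There are a language $\mathcal L\in\mathbf E$ and a constant $c$ with the following property. Consider any POMDP with a model of size $S$, $b$ hidden bits and horizon $H$. Put*
$$\lambda=S+\lceil\log H\rceil,\qquad \ell=c\lambda^2\min\{H,2^b\}.$$
*Then $Q^*$ is approximated everywhere within $2^{-S}$ by $O(\lambda)$ parallel copies of any circuit for $\mathcal L$ at input length $\ell$, with some inputs fixed to constants.*

The proof is in Appendix B.4. Suppose that a family with $\lambda=\min\{H,2^b\}^{o(1)}$ needed size $\min\{H,2^b\}^{1+\delta}$ at this accuracy, for some $\delta>0$. Then $\mathcal L$ would have no circuits of size $O(\ell^{1+\delta/2})$. To our knowledge, no such bound is known for any language in $\mathbf E$. Even for $\mathbf E^{\mathbf{NP}}$, the recent bounds due to OpenAI and extended by Wu and Wang (2026) are of order $\ell\sqrt{\log\ell}$.

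**Corollary 3.10 (The $\mathbf{AC}^k$ question).** *Consider families of POMDPs with between $n$ and $O(n)$ state bits, of which $b(n)\le n$ are hidden, and with horizon $H(n)\le2^n$.*

1. *If $\min\{H,2^b\}=n^{\omega(1)}$, there is a family with a model in $\mathbf{AC}^0$ whose $Q^*$ cannot be approximated within $1/5$ in $\mathbf P/\mathrm{poly}$, and hence not in any $\mathbf{AC}^k$.*
2. *If $\min\{H,2^b\}=n^{O(1)}$ and some family with polynomial-size models has a $Q^*$ that cannot be approximated within $2^{-n}$ in $\mathbf{AC}^k$, then $\mathbf E\not\subseteq\mathbf{AC}^k$.*

*Proof.* For item 1, apply Theorem 3.6 with $m=\lfloor\frac12\log\min\{H,2^b\}\rfloor$ and pad. We have $2^m/m^4=n^{\omega(1)}$ and $1/25<1/17-6/m$. For item 2, apply Theorem 3.9, noting that $S\ge n$ and that $\lambda$ and $\ell$ are polynomial in $n$. ∎

The conclusion of item 2 is, to our knowledge, open for every $k\ge1$.

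## 4 Conclusions

Hiding $b$ bits of the state can raise the circuit complexity of the optimal $Q$-function from $\mathrm{poly}(b)$ to $2^b/\mathrm{poly}(b)$, while the model stays the same. The increase holds without assumptions, at any depth and on average. A larger exponent would require new lower bounds for exponential time. Two questions remain.

1. Can hidden bits that never change give the rate $2^b/\mathrm{poly}(b)$ with constant error?
2. Our auditor uses nearly $2^b$ rounds of random challenges. How does the attainable lower bound depend on the number of times the agent receives new information?

## A Supplementary Background on Interactive Proofs

**Definition A.1 (Verifier).** A *verifier* is a fully visible control program with an external array of bits, initially zero. It has one additional instruction, which exchanges a designated bit of its state with the array cell whose address is stored in a designated block of its state. The agent, here called the *prover*, sends messages through its actions. The verifier runs in *time $T$* if it always accepts or rejects within $T$ steps and uses only addresses below $T$.

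Our verifiers compute in $\mathbb F=\mathbb F_{2^{3m}}$, using a hardwired irreducible polynomial. Adding, multiplying, sampling, receiving, loading or storing a field element takes $\mathrm{poly}(m)$ steps.

**Definition A.2 (Multilinear extension).** For $g:\{0,1\}^D\to\mathbb F$, let
$$\widetilde g(\rho)=\sum_{v\in\{0,1\}^D}\mathrm{eq}(\rho,v)g(v),\qquad \mathrm{eq}(\rho,v)=\prod_{i=1}^D\big(\rho_iv_i+(1-\rho_i)(1-v_i)\big).$$
This polynomial is multilinear and agrees with $g$ on $\{0,1\}^D$. An *assertion about $g$* is a statement $\widetilde g(\rho)=\gamma$, where the verifier has stored $\rho\in\mathbb F^D$ and $\gamma\in\mathbb F$.

A protocol *reduces* one statement to another *with error $\eta$* if two conditions hold. When the first statement is true, some prover always avoids rejection and makes the second true. When the first is false, every prover does so with probability at most $\eta$.

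**Proposition A.3 (Sum-check; Lund et al., 1992).** *Let $P$ be a polynomial over $\mathbb F$ in $D$ variables, with degree at most $\Delta$ in each. A public-coin protocol reduces the statement $\sum_{v\in\{0,1\}^D}P(v)=\gamma$ to a statement $P(\rho)=\gamma'$ with error $D\Delta/|\mathbb F|$. The verifier uses $O(D\Delta)$ field operations and does not evaluate $P$.*

## B Proofs of Main Results

### B.1 Useful results

A *projection* is a map each of whose output coordinates is a constant bit or an input variable, with no variable used twice. The projections used below can be evaluated on vectors over $\mathbb F$ by $O(N)$ copying operations.

**Lemma B.1 (One layer).** *Let $g$ and $g'$ be functions of $O(N)$ Boolean variables. Let $v'$ range over the strings of a fixed length $O(N)$, possibly zero. Suppose that, for projections $\pi_0,\pi_1$ as above,*
$$g(v)=\sum_{v'}g'(\pi_0(v,v'))\,g'(\pi_1(v,v'))\qquad\text{or}\qquad g(v)=1+\sum_{v'}g'(\pi_0(v,v')).$$
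*Then an assertion about $g$ reduces to an assertion about $g'$ with $O(N)$ field operations and error $O(N/|\mathbb F|)$.*

*Proof.* In the first case,
$$\widetilde g(\rho)=\sum_{v,v'}\mathrm{eq}(\rho,v)\,\widetilde{g'}(\pi_0(v,v'))\,\widetilde{g'}(\pi_1(v,v')),$$
and the summand has degree at most three in each variable. Proposition A.3 reduces the assertion to an equation whose only unknown quantities are $\widetilde{g'}(p_0)$ and $\widetilde{g'}(p_1)$, for two known points $p_0,p_1$.

The prover sends a univariate polynomial $\psi$, of degree at most the number of variables of $g'$, which is meant to equal $\widetilde{g'}(p_0+Y(p_1-p_0))$. The verifier checks the equation using $\psi(0)$ and $\psi(1)$. It then draws a uniform $\zeta\in\mathbb F$ and continues with the assertion
$$\widetilde{g'}(p_0+\zeta(p_1-p_0))=\psi(\zeta).$$
If the equation was false and the check passed, then $\psi$ differs from the true restriction. The two agree at $\zeta$ with probability $O(N/|\mathbb F|)$.

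In the second case, subtract $1$ from the asserted value and argue in the same way, with a single factor and $p_1=p_0$. ∎

**Lemma B.2 (Near-linear verification).** *Let $A$ be a fixed deterministic Turing machine with output in $\{0,1\}$. Suppose it uses space $O(N)$ and time $\mathrm{poly}(N)$ on inputs $(w,u,j,z)$, where $w,u,z$ have fixed lengths $O(N)$ and $j$ has fixed length $J=O(m)$. Given $w$ in its array, a verifier can check the statement*
$$\forall u\ \exists j:\quad \sum_zA(w,u,j,z)\ \text{ is odd}\tag{1}$$
*in time $N\cdot\mathrm{poly}(m)$. If (1) holds, some prover is always accepted. Otherwise, every prover is accepted with probability at most $1/N$.*

*Proof.* We may assume that $A$ has one tape and a unique accepting configuration $\mathrm{acc}$, and that halting configurations stay fixed. It halts within $2^\tau$ steps for some $\tau=O(m)$.

Encode a configuration by $O(N)$ blocks of constant length, one per cell. A block records the symbol and, if the head is present, the machine's state. Let the head start on an end marker, and let the codes of the symbols $0$ and $1$ differ in one bit. For fixed $w$, the initial configuration $\mathrm{init}(u,j,z)$ is then a projection. The successor map $\mathrm{Next}$ computes each block from three adjacent blocks. We extend this local rule arbitrarily to invalid blocks.

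Define $M_i(c,c')=\mathbb 1(c'=\mathrm{Next}^{2^i}(c))$. Since $\mathrm{Next}$ is a function, over $\mathbb F$ we have
$$M_{i+1}(c,c')=\sum_{c''}M_i(c,c'')M_i(c'',c').$$
Also define
$$G_J(u,j)=1+\sum_zM_\tau(\mathrm{init}(u,j,z),\mathrm{acc}),$$
$$G_i(u,j_1\dots j_i)=G_{i+1}(u,j_1\dots j_i0)\,G_{i+1}(u,j_1\dots j_i1)\qquad(0\le i<J).$$
The field has characteristic two, so $G_J(u,j)=0$ exactly when the sum in (1) is odd. Thus (1) holds if and only if $G_0$ is identically zero.

The verifier draws a uniform $\rho$ and starts from the assertion $\widetilde{G_0}(\rho)=0$. If (1) fails, this assertion is true with probability $O(N/|\mathbb F|)$, by the Schwartz–Zippel lemma. The verifier then applies Lemma B.1 along the sequence
$$G_0,\ G_1,\ \dots,\ G_J,\ M_\tau,\ M_{\tau-1},\ \dots,\ M_0 .$$
It is left with an assertion about
$$\widetilde{M_0}(\rho,\rho')=\sum_c\mathrm{eq}(\rho,c)\,\mathrm{eq}(\rho',\mathrm{Next}(c)).$$
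Replace each output bit of $\mathrm{Next}$ by its multilinear polynomial. Each of these polynomials involves $O(1)$ variables, and each variable occurs in $O(1)$ of them. The summand therefore has constant degree in each variable and can be evaluated with $O(N)$ field operations. The verifier applies Proposition A.3 once more and checks the resulting statement itself.

There are $O(m)$ reductions. Together they use $O(mN)$ field operations and have error $O(mN)/N^3\le1/N$. ∎

**Lemma B.3 (Verifying the hard function).** *There is a verifier running in time $N\cdot\mathrm{poly}(m)$ on input $x\in\{0,1\}^m$ with the following properties. If $f(x)=1$, some prover is always accepted. If $f(x)=0$, every prover is accepted with probability at most $1/N$.*

*Proof.* The prover first sends $w=(y,p,\theta)$. Here $y\in\{0,1\}^N$, the polynomial $p\in\mathbb F_2[X]$ is monic of degree $2N$, and $\theta\in\mathbb F_2[X]$ has degree less than $2N$. The verifier checks that $y_x=1$, and it uses Lemma B.2 to check two statements:

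(i) $\mathsf{Fit}(y,z)=0$ for every $z\in\{0,1\}^L$.

(ii) For every $u\in\{0,1\}^N$ with $u<y$, we have $\sum_z\mathsf{Fit}(u,z)\,\theta^z\not\equiv0\pmod p$.

Statement (i) has the form (1), with the circuit description as the universal variable and the other two variables empty. For (ii), let $j\in\{0,\dots,2N-1\}$. When $u<y$, let $A$ output $\mathsf{Fit}(u,z)$ times the coefficient of $X^j$ in $\theta^z\bmod p$. When $u\ge y$, let $A$ output $\mathbb 1(z=0)$.

Both machines use space $O(N)$ and time $\mathrm{poly}(N)$. Indeed, $\mathsf{Fit}$ is computed by evaluating $C_z$ on each input in turn, and $\theta^z\bmod p$ is computed by repeated squaring.

*Soundness.* Whatever $p$ and $\theta$ are, (ii) implies that every $u<y$ is fitted by some circuit. Together with (i), this forces $y=f$. So if $f(x)=0$ and $y_x=1$, one of the two statements is false, and it is accepted with probability at most $1/N$.

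*Completeness.* Take $y=f$ and let $p$ be irreducible. For every $u<f$, the polynomial $\sum_z\mathsf{Fit}(u,z)Y^z$ is nonzero and has degree less than $2^L$. Together these polynomials have fewer than $2^{N+L}\le2^{2N}$ roots. Hence some element $\theta$ of the field $\mathbb F_2[X]/(p)$ is a root of none of them, and both statements hold. ∎

### B.2 Proof of Proposition 3.2

Let $T=N\cdot\mathrm{poly}(m)$ be a power of two that bounds the time of the verifier in Lemma B.3. We may take its address block to have $\log T$ bits. For an address $u$ and a bit $v$, let $\langle u,v\rangle$ be the record $(1,u,v)$, padded with zeros to a length $d=O(m)$ that is a power of two.

The auditor has no external array. It gives its writes consecutive stamps starting from zero, and it works in three phases.

1. For $u=0,\dots,T-1$, it writes $\langle u,0\rangle$.
2. It simulates the verifier for at most $T$ steps. When the verifier exchanges a bit $v'$ with cell $u$, the agent supplies a stamp $t$ and a bit $v$. The auditor announces the claim $(t,\langle u,v\rangle)$ and then writes $\langle u,v'\rangle$. The simulation continues as if the cell had contained $v$.
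3. For $u=0,\dots,T-1$, the agent supplies $t$ and $v$, and the auditor announces the claim $(t,\langle u,v\rangle)$.

The auditor accepts if the simulated verifier accepted and every claimed stamp was smaller than the number of writes made before that claim. Beyond the verifier's state, it needs a constant number of $O(m)$-bit registers. It is therefore a control program, and it runs for $T\cdot\mathrm{poly}(m)$ steps. Item 1 follows from the construction.

For item 2, the agent follows the honest prover and always reports the latest write to the requested address. Every write is then claimed exactly once.

For item 3, consider an accepting and balanced run. Fix an address $u$, and let $t_0<t_1<\dots<t_e$ be the stamps of the writes to it. For $1\le i\le e$, the $i$-th exchange at $u$ makes its claim immediately before the write with stamp $t_i$. By balance and the check on stamps, this claim equals one of the writes with stamps $t_0,\dots,t_{i-1}$. No write is claimed twice, so by induction on $i$ it equals the write with stamp $t_{i-1}$. Thus every bit supplied in phase 2 is the true content of the corresponding cell.

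Now take any policy for the auditor. Define a prover for the verifier that simulates this policy and the auditor's bookkeeping until the policy first supplies a wrong bit, and that acts arbitrarily afterwards. This is possible because the prover sees all of the verifier's states. Couple the two processes by giving the verifier the same coins in both. Whenever the auditor's run is accepting and balanced, no wrong bit is supplied in phase 2, so the real verifier accepts. By Lemma B.3, this has probability at most $1/N$ when $f(x)=0$. ∎

### B.3 Proof of Theorem 3.6

Computing a power of $\alpha$ in the usual way takes a second hidden register of $\kappa$ bits. This would double $b$ and so halve the exponent of the lower bound. The following lemma avoids that register.

**Lemma B.4 (Updating the checksum).** *Suppose that $\alpha$ is stored in hidden representation bits, $\beta$ and $\sigma$ are stored in hidden control bits, and an integer $0\le\nu<2^\kappa$ is visible. A control program can add $\phi_\beta(\alpha^\nu)$ to $\sigma$ in $\mathrm{poly}(m)$ steps, using $2\log q$ further hidden bits. The sequence of visible states does not depend on any hidden bit.*

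*Proof.* Write $\mathbb F_{2^\kappa}=\mathbb F_2[X]/(P)$, $\alpha=\sum_{l<\kappa}\alpha_lX^l$ and $\nu=\sum_{i<\kappa}\nu_i2^i$. Let $B_{i,l}=X^{l2^i}\bmod P$. Squaring is additive in characteristic two, so $\alpha^\nu$ is the remainder modulo $P$ of
$$U(X)=\prod_{i:\,\nu_i=1}\ \sum_{l<\kappa}\alpha_lB_{i,l}(X).$$
This polynomial has degree less than $\kappa^2\le q$. Hence $U=\sum_{\zeta\in\mathbb F_q}U(\zeta)\Lambda_\zeta$ in $\mathbb F_q[X]$, where the $\Lambda_\zeta$ are the Lagrange basis polynomials for the points of $\mathbb F_q$.

Let $c_{j,\zeta}$ be the coefficient of $X^j$ in $\Lambda_\zeta\bmod P$. Taking remainders modulo $P$ is $\mathbb F_q$-linear, so
$$\phi_\beta(\alpha^\nu)=\sum_{j<\kappa}\ \sum_{\zeta\in\mathbb F_q}\beta^{j+1}c_{j,\zeta}\prod_{i:\,\nu_i=1}\ \sum_{l<\kappa}\alpha_lB_{i,l}(\zeta).$$
The constants $c_{j,\zeta}$ and $B_{i,l}(\zeta)$ form a table of size $\mathrm{poly}(m)$.

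Evaluate this expression by four nested loops, with visible counters $j,\zeta,i,l$ in the control bits. Keep the inner sum and the product in two hidden $\mathbb F_q$-valued control registers, and add each outer term directly to $\sigma$. Each step reads at most one representation bit and updates $O(\log m)$ control bits. The order of the steps depends only on $\nu$. ∎

We can now prove the theorem.

**Parameters and item 1.** The hidden bits hold $\alpha$, $\beta$, $\sigma$ and the two registers of Lemma B.4. Hence $b=\kappa+4\log q=m+O(\log m)$. There are at most $4Td$ checksum updates, each with exponent $td+i<2Td\le2^\kappa$. Hence $H=N\cdot\mathrm{poly}(m)$. The checksum and the guess both fit in the control bits. The whole process is therefore a control program, which proves item 1.

**The optimal values.** Clearly $Q^*(x,0)=1/2$. Suppose that the first action is $1$, and associate with the run the polynomial
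$$e(Y)=\sum_{(t,R)}\ \sum_{i<d}R_iY^{td+i}\ \in\ \mathbb F_2[Y],$$
where the outer sum is over all writes and claims. Since $\phi_\beta$ is additive, an accepting run ends with $\sigma=\phi_\beta(e(\alpha))$.

We have $e=0$ if and only if the run is balanced. In a balanced run the terms cancel in pairs. Conversely, suppose that $e=0$. Every record has $R_0=1$, so the coefficient of $Y^{td}$ shows that each stamp $t<W$ is claimed an odd number of times. There are only $W$ claims, so each of these stamps is claimed exactly once and no other stamp is claimed. The remaining coefficients then show that each claimed record equals the written one.

If $f(x)=1$, the agent follows the policy of Proposition 3.2(2) and guesses zero. Thus $Q^*(x,1)=1$.

Let $f(x)=0$, and fix any policy. The observations before the guess do not depend on the hidden bits. Hence the auditor's run and the guess $g$ are jointly independent of $\alpha$, $\beta$ and the fresh element used after a rejection. The policy also induces a policy for the auditor alone, because the extra observations can be computed from the auditor's history. Condition on the run and on $g$. There are three cases.

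- *The auditor rejects.* The guess is correct with probability $1/q\le1/(2m)$.
- *The run is accepting and unbalanced.* Then $e\ne0$ has degree less than $2Td$, so $e(\alpha)=0$ with probability at most $2Td/2^\kappa\le1/(4m)$. If $e(\alpha)\ne0$, then $\phi_\beta(e(\alpha))-g$ is a nonconstant polynomial in $\beta$ of degree at most $\kappa$. It vanishes with probability at most $\kappa/q\le1/(4m)$. The guess is therefore correct with probability at most $1/(2m)$.
- *The run is accepting and balanced.* By Proposition 3.2(3), this case has probability at most $1/N$.

It follows that $Q^*(x,1)\le1/(2m)+1/N\le1/m$. In summary, for every $x$,
$$0\le Q^*(x,1)-f(x)\le\frac1m,\qquad V^*(x)=\frac{1+f(x)}2.\tag{2}$$

**Item 2.** Let $D$ be a Boolean circuit of size at most $N/m^4$. Applying Definition 2.1 to $D$, to $\neg D$ and to the two constants gives
$$\big|\mathbb E[(2D-1)(2f-1)]\big|\le\frac2m,\qquad\big|\mathbb E[2f-1]\big|\le\frac2m .$$
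Therefore $|\mathrm{Cov}(D,f)|\le1/m$ and $\mathrm{Var}(f)\ge1/4-1/m^2$. By (2), both choices of $F$ have variance at least $1/17$ for large $m$.

Write $\widehat F=\sum_{i\ge0}2^{-i}D_i$ in terms of its output bits. Then $|\mathrm{Cov}(\widehat F,f)|\le2/m$. Since $\widehat F$ takes values in $[0,1]$, (2) gives $|\mathrm{Cov}(\widehat F,F)|\le3/m$. Consequently,
$$\mathbb E\big[(\widehat F-F)^2\big]\ \ge\ \mathrm{Var}(\widehat F-F)\ \ge\ \mathrm{Var}(F)-2\,\mathrm{Cov}(\widehat F,F)\ \ge\ \mathrm{Var}(F)-\frac6m .$$

**Item 3.** By (2), the optimal first action is $f(x)$, and the other action loses at least $1/2-1/m$. A circuit of the given size differs from $f$ on at least a $1/2-1/m$ fraction of inputs. The average loss is thus at least $(1/2-1/m)^2\ge1/4-1/m$.

**Item 4.** Suppose that all bits are visible. After the first action $1$, every run completes the guess within the horizon, and the agent can copy $\sigma$. So the optimal $Q$-value is $1$ until the guess begins. During the guess, it is $1$ if the bits chosen so far, including the current action, agree with $\sigma$, and it is $0$ otherwise. It is $1/2$ for the first action $0$, and it is $0$ after halting. In every case it is a function of the $O(\log m)$ control bits and the action, so its bits have DNFs of size $\mathrm{poly}(m)$. ∎

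### B.4 Proof of Theorem 3.9

We first give an algorithm that, on input a model, $H$, $o$ and $a$, outputs an $O(\lambda)$-bit number within $2^{-S}$ of $Q^*(o,a)$ in time $2^{O(\lambda\min\{H,2^b\})}$. Put $K=2^b$. The state, the coins and the reward each have at most $S$ bits, so the model can be tabulated in time $2^{O(S)}$.

**Case $H\le K$.** There are $2^{O(SH)}$ histories. For each history and each hidden string, compute the joint probability of that string and the observations, given the actions. These are dyadic numbers with $O(SH)$ bits. Backward induction over the histories gives $Q^*(o,a)$ exactly in time $2^{O(SH)}$. We round it down to a multiple of $2^{-S}$.

**Case $K<H$.** We use a grid of beliefs, as in Lovejoy (1991). Let $V_h(o,\mu)$ be the optimal value from step $h$ when the hidden string has distribution $\mu$. It is a maximum of linear functions of $\mu$ with coefficients in $[0,H]$, so it is $H$-Lipschitz in the $\ell_1$ norm.

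Put $D=KH^22^{S+2}$, and let the grid consist of the beliefs whose coordinates are multiples of $1/D$. Every belief is within distance $K/D$ of the grid, because its coordinates can be rounded up or down while preserving their sum. The number of grid points is at most
$$\binom{D+K}{K}\le\big(e(1+D/K)\big)^K=2^{O(K\lambda)}.$$

Run the Bellman recursion on pairs consisting of an observation and a grid point. In each backup, move every posterior to a grid point within distance $K/D$, and round the resulting value down to a multiple of $2^{-\lambda-2}$. Each backup increases the largest error by at most
$$\frac{HK}{D}+2^{-\lambda-2}\le\frac{2^{-S-1}}{H}.$$
The initial belief is a point mass, which lies on the grid. The final error is therefore at most $2^{-S-1}$, and the running time is $2^{O(K\lambda)}$.

**From the algorithm to circuits.** Encode a tuple $(\text{model},H,i,o,a)$ with $o$ and $a$ written verbatim, in positions that do not depend on their values. This takes $O(S\log S+\log H)=O(\lambda^2)$ bits. For a sufficiently large integer $c$, the encoding can be padded to length exactly $\ell=c\lambda^2\min\{H,2^b\}$.

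Let $\mathcal L$ consist of the correctly padded tuples for which bit $i$ of the algorithm's output is $1$. The algorithm runs in time $2^{O(\ell)}$, so $\mathcal L\in\mathbf E$. Given a circuit for $\mathcal L$ at length $\ell$, take one copy for each of the $O(\lambda)$ output bits, and fix all inputs other than $o$ and $a$. These copies compute the required approximation. ∎
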